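\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Mini-Batch Bias Makes Self-Supervised Representation Learning Minimax Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many self-supervised methods avoid collapse by pushing the cross-covariance of two augmented views toward the identity. On a mini-batch this penalty is a biased estimate of its population value, and Adv-SSL (Duan et al.) was designed to remove the bias. We prove that the bias makes the method statistically optimal. Let the batch size be the number of downstream labels plus one, and let the embedding dimension be at least twice that. Then, for every non-atomic data distribution and every family of augmentations, every local minimizer of the expected mini-batch loss gives a linear probe that attains the minimax risk up to a universal constant. The regularization weight can be selected without labels. The minimax risk is taken over all bounded tasks that are predictable from one view to a given accuracy, and over all learners, including those that know the distribution. We extend the guarantee to approximate minimizers and to ReLU networks trained on finite samples, with no smoothness, overlap or eigengap assumption. Conversely, if the bias is removed and no norm constraint replaces it, every probe can have risk near one while the minimax risk is near zero. Batches that are too small or too large lose unbounded factors as well.
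\end{abstract}

\section{Introduction}

Labels are expensive and raw images are not. Self-supervised learning exploits this by training an encoder to give similar outputs on two augmented views of an image, and then fitting a linear probe on a few labeled examples.

A constant encoder is perfectly invariant, so some device must prevent collapse. One family of methods repels views of different images~\cite{simclr}. A second relies on asymmetric architectures~\cite{byol}. A third regularizes the second moments of the embedding~\cite{barlow,vicreg,beyond}. For an encoder $f$ with values in $\R^{d^*}$ and views $V_1,V_2$ of a random image, a standard regularizer of the third kind and its version on a batch of $N$ images are
\[
\mathcal R(f)=\big\|\E f(V_1)f(V_2)^\top-I\big\|_F^2,\qquad
\widehat{\mathcal R}_N(f)=\Big\|\frac1N\sum_{i=1}^Nf(V_1^{(i)})f(V_2^{(i)})^\top-I\Big\|_F^2 .
\]
The expectation of $\widehat{\mathcal R}_N$ exceeds $\mathcal R$. Duan, Jiao, Lin, Ma and Yang~\cite{advssl} argue that this bias steers training away from the right representation. They introduce an adversarial matrix variable to eliminate it, and they bound the downstream error of the resulting estimator. Their bound concerns the minimizer on the full sample, which is the same for the biased and the adversarial formulations. It therefore does not say what the bias does to the downstream error, and it comes with no lower bound. This leaves three questions. \emph{Is the population minimizer the right target? How should the batch size be chosen? Could some other method do substantially better with the same few labels?}

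Existing theory has two main strands. The first identifies population minimizers with eigenfunctions of an augmentation operator~\cite{spectral,johnson,zhai,luthra}. The second studies how the function class affects the minimizer~\cite{saunshi,inductive}. Both take the population objective as the ideal, so neither explains what a finite batch contributes.

We show that the population objective is the wrong ideal, and that the mini-batch objective with $N=n_t+1$ is the right one when $n_t$ labels are available. The reason is that a batch can be read as $n_t$ labeled points and one test point. Consider a random probit task built on the features of any encoder $f$. We prove that its Bayes risk with $n_t$ labels is at least
\begin{equation}\label{eq:bayes-intro}
\frac{d^*-\E\widehat{\mathcal R}_N(f)}{2\pi N}.
\end{equation}
Mini-batch training therefore searches for nearly invariant tasks that are hard to learn from $N-1$ labels. When this search can make no more progress, a linear probe learns every nearly invariant task about as well as the hard ones can be learned.

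\subsection{Contributions}
\begin{itemize}
\item We prove that every local minimizer of the mini-batch risk certifies both a lower bound for all learners and an upper bound for its own probe (Theorem~\ref{thm:main}). The bounds match up to a universal constant (Corollary~\ref{cor:opt}). This determines the few-shot minimax risk for arbitrary non-atomic distributions and arbitrary augmentations.
\item We extend the upper bound to approximate minimizers of smaller dimension (Theorem~\ref{thm:approx}) and to ReLU networks trained on finitely many images (Theorem~\ref{thm:net}). The networks need not approximate any population minimizer.
\item We prove that the debiased objective can fail completely, and that the order $N\asymp n_t$ cannot be changed in either direction (Theorem~\ref{thm:neg}).
\end{itemize}

\subsection{Preliminaries}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_\op$ for the Frobenius and operator norms, and $\|\cdot\|$ for the $L^2$ norm under the image distribution. The symbols $\lesssim$ and $\asymp$ hide only universal constants. The probit link is $\psi(z)=\E\sign(z+\zeta)$ with $\zeta$ standard normal. It takes values in $[-1,1]$ and is $\sqrt{2/\pi}$-Lipschitz.

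\subsection{Organization}
Section~\ref{sec:method} computes the mini-batch risk. Section~\ref{sec:theory} states the guarantees, Section~\ref{sec:compare} compares them with other objectives, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:related} discusses earlier work. Appendices~\ref{app:main} to~\ref{app:neg} contain the proofs.

\section{Mini-Batch Self-Supervised Representation Learning}\label{sec:method}

\subsection{Notations}
An image $X$ has law $P$ on $[0,1]^d$. A view is $V=A(X)$, where $A$ is drawn uniformly from a set of measurable maps $\{A_1,\dots,A_m\}$. The views $V_1,V_2$ use the same image and independent maps. For scalar or vector functions $h,h'$ of a view, put
\[
\bar h(x)=\E[h(V)\mid X=x],\qquad
\cV(h,h')=\E\big[(h(V)-\bar h(X))^\top(h'(V)-\bar h'(X))\big],
\]
and $\cV(h)=\cV(h,h)=\frac12\E|h(V_1)-h(V_2)|^2$. For a function $g$ of the image,
\begin{equation}\label{eq:split}
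\E\big(g(X)-h(V)\big)^2=\|g-\bar h\|^2+\cV(h).
\end{equation}
To a map $f$ from views to $\R^{d^*}$ we associate
\[
C=\E\bar f(X)\bar f(X)^\top,\qquad \tau=\tr C,\qquad
\rho(x)=\E\big[|f(V)|^2\mid X=x\big],\qquad S=\E|f(V)|^2 .
\]
We call $f$ an \emph{encoder} if $\E\rho^2<\infty$. Note that $C=\E f(V_1)f(V_2)^\top$ and $S=\E\rho=\tau+\cV(f)$.

\subsection{The mini-batch risk}
Fix $\lambda>0$ and $N\ge2$. The gradient of the usual loss on $N$ independent images is an unbiased estimate of the gradient of the \emph{mini-batch risk}
\[
\cL_N(f)=\E|f(V_1)-f(V_2)|^2+\lambda\,\E\widehat{\mathcal R}_N(f).
\]
Let $\theta=1-1/N$. Separating the diagonal terms of the double sum gives
\begin{equation}\label{eq:F}
F:=\E\Big\|\frac1N\sum_{i=1}^Nf(V_1^{(i)})f(V_2^{(i)})^\top\Big\|_F^2=\theta\|C\|_F^2+\frac{\E\rho^2}{N}.
\end{equation}
We work with the rescaled risk
\[
J_N(f):=\frac{\cL_N(f)}\lambda-d^*=\frac2\lambda\cV(f)-2\tau+F .
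\]
It satisfies $J_N(0)=0$ and $J_N\ge S^2/N-2S\ge-N$. The choice $N=\infty$, with $\theta=1$ and $1/N=0$, is the debiased objective targeted in~\cite{advssl}. Thus the bias is mainly a fourth-moment penalty. It discourages the encoder from spending a coordinate on a set of probability much smaller than $1/N$.

\begin{remark}[Fixed norms]\label{rem:norm}
The analysis in~\cite{advssl} also requires $|f|$ to lie between two nearby constants. If $|f|$ is a prescribed constant, then $\cL_N=-2(1+\lambda)\tau+\lambda\theta\|C\|_F^2+\text{const}$. In that case the bias only replaces $\lambda$ by the weight $\lambda'$ with $\lambda'/(1+\lambda')=\theta\lambda/(1+\lambda)$. We leave the norm free, which is the case in which the bias matters.
\end{remark}

\begin{remark}[Other physical batch sizes]
Any batch of at least two images gives an unbiased estimate of $J_N$. It suffices to give total weights $\theta$ and $1/N$ to the off-diagonal and diagonal terms of the double sum in~\eqref{eq:F}.
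\end{remark}

\section{End-to-End Theoretical Guarantee}\label{sec:theory}

\subsection{Problem formulation}
A \emph{task} is a function $g$ from images to $[-1,1]$. The learner receives $n_t\ge1$ independent pairs $(X_i,Y_i)$ with $X_i\sim P$, $Y_i\in\{\pm1\}$ and $\E[Y_i\mid X_i]=g(X_i)$.

For $\eta\in(0,1]$ and a class $\cH$ of functions from views to $[-1,1]$, define the tasks predictable from one view, and their minimax risk, by
\begin{align*}
\cT(\eta;\cH)&=\big\{g:\ \E(g(X)-h(V))^2\le\eta\text{ for some }h\in\cH\big\},\\
R^*(\eta;\cH)&=\inf_{\hat g}\ \sup_{g\in\cT(\eta;\cH)}\E\|\hat g-g\|^2 .
\end{align*}
The infimum is over all estimators, and they may depend on $P$, the augmentations, $\eta$ and $\cH$. It therefore covers fine-tuning and every semi-supervised method with unlimited unlabeled data. We write $\cT(\eta)$ and $R^*(\eta)$ when $\cH$ contains all measurable functions into $[-1,1]$. For example, a deterministic labeling that can be guessed from one view with error probability $\alpha$ lies in $\cT(4\alpha)$.

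Throughout this section $N=n_t+1$. Our linear probe and its risk are
\begin{equation}\label{eq:probe}
\hat g_f(x)=\frac1N\sum_{i=1}^{n_t}Y_i\,\bar f(X_i)^\top\bar f(x),\qquad \Risk(f,g)=\E\|\hat g_f-g\|^2 .
\end{equation}
This is the class-mean probe of~\cite{advssl}, with classes weighted by their sample frequencies and embeddings averaged over augmentations. For deterministic labels, $\Risk(f,g)$ bounds the misclassification rate of $\sign\hat g_f$.

\subsection{Assumptions}
The theorems below assume nothing about $P$ or the augmentations. They require only that the nonconvex risk $J_N$ has been optimized in one of two senses.

\begin{definition}
An encoder $f$ is \emph{second-order stationary} if, for every encoder $\varphi$, the polynomial $t\mapsto J_N(f+t\varphi)$ has zero first derivative and nonnegative second derivative at $0$.
\end{definition}

\begin{definition}
Let $h$ map views to $[-1,1]$. An encoder $f$ is \emph{$\Delta$-stable against $h$} if $J_N(f)\le J_N(Mf+vh)+\Delta$ for all $M\in\R^{d^*\times d^*}$ and $v\in\R^{d^*}$.
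\end{definition}

Every local minimizer is second-order stationary. Every $f$ with $J_N(f)\le\inf J_N+\Delta$ is $\Delta$-stable against every $h$, and such encoders exist for all $\Delta>0$.

\subsection{Minimax optimality induced by bias}

\begin{theorem}\label{thm:main}
Let $N=n_t+1$, $d^*\ge2N$ and $\lambda\in(0,1]$. Let $f$ be second-order stationary, and let $S=\E|f(V)|^2$. For every $\eta\in(0,1]$,
\[
\frac1{152}\min\Big\{\frac\eta\lambda,\frac SN\Big\}\ \le\ R^*(\eta)\ \le\ \sup_{g\in\cT(\eta)}\Risk(f,g)\ \le\ \frac{7\eta}\lambda+\frac{8S}N .
\]
\end{theorem}

\begin{corollary}\label{cor:opt}
Let $r=\max\{R^*(\eta),\eta,1/N\}$. If
\begin{equation}\label{eq:lambda}
\frac{\eta}{500r}\le\lambda\le\frac\eta{250r},
\end{equation}
then the upper bound in Theorem~\ref{thm:main} is $\lesssim r$. If moreover $P$ is non-atomic, then $r\asymp R^*(\eta)$, and so
\[
\sup_{g\in\cT(\eta)}\Risk(f,g)\asymp R^*(\eta).
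\]
\end{corollary}

\paragraph{Choosing $\lambda$ without labels}
Given $\eta$, the upper bound depends only on the mean squared norm of the embedding. Train with every power of two $\lambda\in[\eta/500,1]$ and keep the encoder with the smallest bound. One of these weights satisfies~\eqref{eq:lambda}, so the selected encoder has risk $\lesssim r$.

\paragraph{Few-shot learning}
The quantity $S$ plays the role of the number of parameters left for the labels to determine. The embedding dimension does not appear in the bound, even when it far exceeds the batch size. Neither does the number of classes. Suppose a deterministic multi-class label can be guessed from one view with error probability $\alpha$. Score class $k$ by~\eqref{eq:probe}, with $Y_i$ replaced by the indicator of class $k$. In the setting of Theorem~\ref{thm:main}, the top score is wrong with probability at most
\begin{equation}\label{eq:multi}
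28\alpha/\lambda+16S/N .
\end{equation}

The next theorem tolerates optimization error and needs a dimension of only about $n_tr$. It also allows a smaller benchmark, namely the minimax risk of tasks predicted by one neuron on top of the encoder. Write $\cH_f=\{\psi(v^\top f):v\in\R^{d^*}\}$, so that $R^*(\eta;\cH_f)\le R^*(\eta)$.

\begin{theorem}\label{thm:approx}
Let $N=n_t+1$, let $f$ be an encoder, and let $r\ge\max\{R^*(\eta;\cH_f),\eta,1/N\}$. Assume~\eqref{eq:lambda} and $d^*\ge152Nr$. If $f$ is $\Delta$-stable against $h$ with $\Delta\le1$, then every task $g$ with $\E(g(X)-h(V))^2\le\eta$ satisfies
\[
\Risk(f,g)\lesssim r+\Delta .
\]
\end{theorem}

\subsection{End-to-end guarantee for ReLU networks}
Let $\cH$ be the class computed by a fixed ReLU architecture with $W$ parameters, with the output clipped to $[-1,1]$. Let $\clip_B$ clip each coordinate to $[-B,B]$, where $B=3Nm^{1/4}$. Define nested classes of residual ReLU networks by $\cF_0=\{0\}$ and
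\[
\cF_{j+1}=\big\{\clip_B(Mf+vh):\ f\in\cF_j,\ h\in\cH,\ M\in\R^{d^*\times d^*},\ v\in\R^{d^*}\big\}.
\]
Draw $n_s$ unlabeled images from $P$, independently of the labeled ones. Let $\widehat J_N$ be $J_N$ for their empirical distribution. This is the risk seen when batches are resampled from the dataset with fresh augmentations.

Fix $\kappa\in(0,1/4]$. Let $(\hat\jmath,\hat f)$ minimize $\widehat J_N(f)+\kappa j$ over $j\ge0$ and $f\in\cF_j$, up to an additive error $\kappa$. Put $j_0=\lfloor N/\kappa\rfloor+2$ and $\cH^+=\bigcup_{f\in\cF_{j_0}}\cH_f$.

\begin{theorem}\label{thm:net}
Let $N=n_t+1$ and $r\ge\max\{R^*(\eta;\cH^+),\eta,1/N\}$. Assume~\eqref{eq:lambda} and $d^*\ge152Nr$. Then
\[
\sup_{g\in\cT(\eta;\cH)}\E\,\Risk(\hat f,g)\ \lesssim\ r+\kappa+\frac{\Gamma W}{\kappa\sqrt{n_s}},
\]
where $\Gamma$ is a fixed polynomial in $N$, $d^*$, $m$ and $1/\lambda$.
\end{theorem}

\paragraph{Dependence on $n_s$}
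With $\kappa\asymp r$, polynomially many unlabeled images give risk $\lesssim r$. With $\kappa\asymp n_s^{-1/4}$, the last two terms decay like $n_s^{-1/4}$. The input dimension enters these terms only through the size $W$ of a network that predicts the label. The exponent in~\cite{advssl} deteriorates with $d$, because there the network has to approximate a H\"older-smooth population minimizer.

\paragraph{Views that do not overlap}
If each view determines its image, then $\cT(\eta)$ contains every task and $R^*(\eta)$ is not a useful benchmark~\cite{saunshi}. Theorem~\ref{thm:net} avoids this, because its benchmark involves only networks with $O(N/\kappa)$ blocks. These networks are, however, larger than those in $\cH$.

\section{Comparison with Existing Methods}\label{sec:compare}

We first compare with the debiased objective and with other batch sizes.

\begin{theorem}\label{thm:neg}
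Let $1/n_t\le\eps\le1/2$. Each statement below holds for some non-atomic distribution on $[0,1]^4$, with two $1$-Lipschitz augmentations, such that $R^*(\eps)\le10\eps$.
\begin{enumerate}
\item[(a)] \emph{No bias.} There is $g\in\cT(\eps)$ with the following property. For every $\lambda>0$, every $d^*$ and every second-order stationary point $f$ of $J_\infty$, every predictor that depends on an image only through the embeddings of its views has squared error at least $1-\eps$.
\item[(b)] \emph{Large batches.} Let $d^*$ and $N\ge50d^*/\eps$ be given in advance. The same holds for every $\lambda\le1$ and every second-order stationary point of $J_N$, with squared error at least $\min\{1-\eps,\ \eps^2N/(50d^*)\}$.
\item[(c)] \emph{Small batches.} Let $2\le N\le n_t$ be given in advance. For every $\lambda>0$, every $d^*$ and every global minimizer $f$ of $J_N$,
\[
\sup_{g\in\cT(\eps)}\ \inf_w\|w^\top\bar f-g\|^2\ \ge\ \tfrac14\min\big\{1,\ \eps\sqrt{n_t/N}\big\}.
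\]
\end{enumerate}
\end{theorem}

On all these distributions, Theorem~\ref{thm:approx} gives risk $\lesssim\eps$ with $N=n_t+1$ and $d^*\asymp\eps n_t$. At that dimension, part (b) loses a factor of order $N/n_t$. Part (c) loses a factor of order $\sqrt{n_t/N}$ at every dimension. Both losses grow until the error is of constant order. The distributions in (a) and (b) have a long tail, consisting of rare images of total mass $\eps$ that can be recognized from any view. These worst-case statements are compatible with the gains that~\cite{advssl} report on balanced benchmarks.

\paragraph{Spectral bounds}
Suppose that a $k$-dimensional subspace approximates every task in $\cT(\eta)$ with squared error at most $\eps$. Estimating the coefficients in an orthonormal basis by sample means gives
\begin{equation}\label{eq:proj}
R^*(\eta)\le\eps+k/n_t .
\end{equation}
Now let $P=(1-\beta)P_0+\beta P_1$, with $P_1$ arbitrary. Suppose that under $P_0$ the quadratic form $g\mapsto\E\operatorname{Var}(g(X)\mid V)$ has an eigenbasis with eigenvalues $\gamma_1\le\gamma_2\le\cdots$. Multiply its first $k$ eigenfunctions by the indicator of $\{(1-\beta)\,dP_0/dP\ge1/2\}$. The complement of this set has $P$-mass at most $2\beta$, so~\eqref{eq:proj} holds with $\eps=2\eta/\gamma_{k+1}+2\beta$. Under~\eqref{eq:lambda}, Corollary~\ref{cor:opt} therefore gives
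\[
\sup_{g\in\cT(\eta)}\Risk(f,g)\ \lesssim\ \frac{\eta}{\gamma_{k+1}}+\beta+\frac k{n_t}
\]
simultaneously for all $k\ge1$ and all such decompositions. For $\beta=0$ this is the type of bound known for population minimizers~\cite{spectral,johnson,zhai,luthra}. Theorem~\ref{thm:neg}(a) shows that those minimizers do not tolerate $\beta>0$.

\section{Conclusion}\label{sec:conclusion}
The batch size of a covariance regularizer is a statistical parameter: it is the number of labels for which the representation is being prepared. At the right value the ordinary mini-batch loss is minimax optimal on every non-atomic distribution, while its population limit is not.

Our optimality statement concerns squared loss with possibly noisy labels, and its constants are not optimized. We have not treated domain shift, batch normalization or the running time of the optimizer. We also leave open whether a hard norm constraint can replace the bias.

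\appendix

\section{Related Works}\label{app:related}

\paragraph{Mini-batch bias}
Both~\cite{advssl} and~\cite{ghost} regard the bias of Barlow Twins type losses as a defect. Garrido et al.~\cite{garrido} observed that the squared Frobenius norm of a batch covariance contains the fourth powers of the embedding norms, which is the algebra behind~\eqref{eq:F}. We know of no earlier work that connects this term to minimax risk or to the number of labels. The tendency of spectral methods to focus on small, nearly isolated sets is familiar in graph clustering~\cite{rohe}, and Theorem~\ref{thm:neg}(a) uses that mechanism.

\paragraph{Self-supervised theory}
The closest optimality theorem is due to Johnson, El Hanchi and Maddison~\cite{johnson}. They show that population eigenfunctions minimize the worst-case approximation error among subspaces of a given dimension. Their tasks need not be bounded, whereas regression functions of class labels are, and Theorem~\ref{thm:neg}(a) shows that this changes the optimal representation. Our comparison also includes estimation error and nonlinear learners. Upper bounds in the number of labels appear in~\cite{zhai,luthra}, and in~\cite{jz,oberman} for transductive graph regularization. Minimax rates for Laplacian eigenmaps are known under regularity conditions on the design~\cite{green}.

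\paragraph{Minimax theory and techniques}
Comparing a linear estimator with a least favorable Gaussian prior goes back to Pinsker~\cite{pinsker}. Related results cover hyperrectangles~\cite{dlm}, intersections of ellipsoids up to a logarithmic factor~\cite{jn}, and a single ellipsoid under random design~\cite{pwx}. Our problem combines a pointwise bound, an arbitrary random design and binary labels, and we lose only a constant. Perturbing along an almost unused output direction is an idea from low-rank semidefinite programming~\cite{bm}. Penalizing size so that adding a small network cannot help is an idea from~\cite{multical}.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:approx}}\label{app:main}

\subsection{Proof sketch}
Lemma~\ref{lem:lower} turns an encoder with small mini-batch risk into a prior on tasks. It shows that a large embedding norm forces a large minimax risk. Lemma~\ref{lem:res} shows that if the probe leaves a large residual on some task, then adding this residual to the encoder lowers the risk. At an optimum the error of the probe is therefore controlled by the embedding norm. The theorems follow by combining the two statements.

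\subsection{The mini-batch risk as a Bayes risk}

\begin{lemma}\label{lem:lower}
Let $N=n_t+1$, and let $f$ be an encoder with $\tau>0$ and $F\le3\tau$. Then
\[
R^*(\eta;\cH_f)\ge\min\Big\{\frac{\tau}{76N},\ \frac{\eta\tau}{136\,\cV(f)}\Big\},
\]
where the second term is infinite if $\cV(f)=0$.
\end{lemma}

\begin{proof}
We use two standard Gaussian facts. Centered jointly Gaussian variables $U,U'$ with correlation $c$ satisfy $\E[\sign U\sign U']=\frac2\pi\arcsin c$. A positive semidefinite quadratic form in a centered Gaussian vector has second moment at most three times its squared mean.

\emph{The prior.} Fix $a>0$, draw $\xi\sim\mathcal N(0,I_{d^*})$, and set $g_\xi=\psi(a\xi^\top\bar f)$. Its labels can be generated as $Y_i=\sign O_i$, where $O_i=a\xi^\top\bar f(X_i)+\zeta_i$ and the $\zeta_i$ are independent standard normals. Given $(X_i,O_i)_{i\le n_t}$, the vector $\xi$ is Gaussian with covariance
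\[
\Sigma=(I+a^2H)^{-1},\qquad H=\sum_{i=1}^{n_t}\bar f(X_i)\bar f(X_i)^\top .
\]
In particular $I-a^2H\preceq\Sigma\preceq I$. Let $\xi'$ be a conditionally independent draw from this posterior. Given only the $X_i$, the pair $(\xi,\xi')$ is centered Gaussian with standard marginals and cross-covariance $I-\Sigma$.

\emph{The posterior spread.} Fix the $X_i$ and an image $x$. Put $\sigma^2=a^2|\bar f(x)|^2$ and $\nu=a^2\bar f(x)^\top\Sigma\bar f(x)\in[0,\sigma^2]$. The definition of $\psi$, the arcsine formula and $\arcsin'\ge1$ give
\[
\E\big(g_\xi(x)-g_{\xi'}(x)\big)^2
=\frac4\pi\Big(\arcsin\frac{\sigma^2}{1+\sigma^2}-\arcsin\frac{\sigma^2-\nu}{1+\sigma^2}\Big)
\ge\frac4\pi\cdot\frac{\nu}{1+\sigma^2}\ge\frac4\pi(\nu-\sigma^4).
\]
Average over $x$ and the $X_i$. We have $\E\nu\ge a^2\tau-a^4n_t\|C\|_F^2$ and $\E\sigma^4\le a^4\E\rho^2$. Since $N=n_t+1$, equation~\eqref{eq:F} says that $n_t\|C\|_F^2+\E\rho^2=NF$. Hence
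\begin{equation}\label{eq:spread}
\E\|g_\xi-g_{\xi'}\|^2\ge\frac4\pi\big(a^2\tau-a^4NF\big).
\end{equation}
The Bayes risk is at least half the left side, so the choice $a^2=1/(2N)$ proves~\eqref{eq:bayes-intro}. From now on take
\[
a^2=\min\Big\{\frac1{6N},\ \frac{\pi\eta}{34\,\cV(f)}\Big\}.
\]
As $F\le3\tau$, the right side of~\eqref{eq:spread} is then at least $2a^2\tau/\pi$.

\emph{Restriction to admissible tasks.} Let $\Omega=\{\xi:\cV(\xi^\top f)\le17\,\cV(f)\}$. The quadratic form $\cV(\xi^\top f)$ has mean $\cV(f)$, so $\Pr(\xi\notin\Omega)\le3/289$. For $\xi\in\Omega$, the function $h_\xi=\psi(a\xi^\top f)\in\cH_f$ satisfies
\[
\E\big(g_\xi(X)-h_\xi(V)\big)^2\le\frac2\pi a^2\,\cV(\xi^\top f)\le\eta .
\]
Thus $g_\xi\in\cT(\eta;\cH_f)$ for $\xi\in\Omega$.

Next, $\|g_\xi-g_{\xi'}\|^2\le\frac2\pi a^2(\xi-\xi')^\top C(\xi-\xi')$. Given the $X_i$, the right side is a Gaussian quadratic form with mean at most $4a^2\tau/\pi$. By Cauchy--Schwarz, the event that $\xi$ or $\xi'$ lies outside $\Omega$ contributes at most
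\[
\sqrt{6/289}\cdot\sqrt3\cdot4a^2\tau/\pi\le a^2\tau/\pi
\]
to the left side of~\eqref{eq:spread}. For any estimator $\hat g$, the pairs $(\hat g,\xi)$ and $(\hat g,\xi')$ have the same law. Therefore
\[
\frac{a^2\tau}\pi\le\E\big[\mathbf 1_{\xi,\xi'\in\Omega}\|g_\xi-g_{\xi'}\|^2\big]
\le4\,\E\big[\mathbf 1_{\xi\in\Omega}\|\hat g-g_\xi\|^2\big]
\le4\sup_{g\in\cT(\eta;\cH_f)}\E\|\hat g-g\|^2 .
\]
Substituting $a^2$ and using $24\pi<76$ proves the lemma.
\end{proof}

\subsection{The effect of minimizing the mini-batch risk}
Fix an encoder $f$. Put $G=I-\theta C$. On scalar functions of a view, define the positive semidefinite form
\[
Q(h,h')=\frac{\cV(h,h')}\lambda+\frac{\E[\rho(X)h(V)h'(V)]}N,\qquad Q(h)=Q(h,h).
\]

\begin{lemma}\label{lem:expand}
Let $2\le N\le\infty$, and let $e$ be a scalar function of a view with $\E(\overline{e^2})^2<\infty$. Put
\[
b=\E[\bar f\bar e],\qquad s=\|\bar e\|^2,\qquad Z=Q(e)+\theta|b|^2 .
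\]
For every $v\in\R^{d^*}$,
\begin{equation}\label{eq:expand}
J_N(f+ve)-J_N(f)=4\big\{Q(v^\top f,e)-v^\top Gb\big\}+2|v|^2Q(e)-2s\,v^\top Gv+\|\Phi_1+\Phi_2\|^2 .
\end{equation}
Here $\Phi_1$ and $\Phi_2$ lie in a Hilbert space, are respectively linear and quadratic in $v$, and satisfy
\[
\|\Phi_1\|^2\le4|v|^2Z,\qquad \|\Phi_2\|^2=|v|^4\Big(\theta s^2+\frac{\E(\overline{e^2})^2}N\Big).
\]
If $f$ is second-order stationary, then
\begin{gather}
Q(v^\top f,e)=v^\top Gb,\label{eq:first}\\
s\,v^\top Gv\le3|v|^2Z,\label{eq:second}\\
G\succeq0,\qquad F+\cV(f)/\lambda=\tau .\label{eq:scale}
\end{gather}
\end{lemma}

\begin{proof}
Write $F=\|\Phi\|^2$, where $\Phi=(\sqrt\theta\,C,\ \rho/\sqrt N)$ lies in $\R^{d^*\times d^*}\oplus L^2(P)$. Replacing $f$ by $f+ve$ adds $2\cV(v^\top f,e)+|v|^2\cV(e)$ to $\cV(f)$ and $2v^\top b+|v|^2s$ to $\tau$. It adds to $\Phi$ the sum of
\[
\Phi_1=\Big(\sqrt\theta\,(vb^\top+bv^\top),\ \frac{2\,\overline{e\,v^\top f}}{\sqrt N}\Big),\qquad
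\Phi_2=\Big(\sqrt\theta\,s\,vv^\top,\ \frac{|v|^2\,\overline{e^2}}{\sqrt N}\Big).
\]
Expanding $\|\Phi+\Phi_1+\Phi_2\|^2$ gives~\eqref{eq:expand}. The bound on $\Phi_1$ follows from $\|vb^\top+bv^\top\|_F\le2|v||b|$ and $(\overline{e\,v^\top f})^2\le|v|^2\rho\,\overline{e^2}$.

Replace $v$ by $tv$. The coefficients of $t$ and $t^2$ give~\eqref{eq:first} and~\eqref{eq:second}. Finally, let $v$ be a unit eigenvector of $C$ with eigenvalue $c$, and take $e=v^\top f$. Then~\eqref{eq:first} reads $c(1-\theta c)=Q(v^\top f)\ge0$, so $G\succeq0$. Summing this identity over an orthonormal eigenbasis gives the rest of~\eqref{eq:scale}.
\end{proof}

Define an operator on $L^2(P)$ by $Tg=\theta\bar f^\top\E[\bar fg]$. It is positive semidefinite and has the same nonzero eigenvalues as $\theta C$.

\begin{lemma}\label{lem:res}
Let $2\le N<\infty$, $\lambda\le1$ and $\tau\le d^*/2$. Let $h$ map views to $[-1,1]$.
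\begin{enumerate}
\item[(a)] If $f$ is second-order stationary, then $\|I-T\|_\op\le1$ and $\|\bar h-T\bar h\|^2\le6Q(h)$.
\item[(b)] If $f$ is $\Delta$-stable against $h$ with $\Delta\le1$, then $\|I-T\|_\op\le2$ and $\|\bar h-T\bar h\|^2\lesssim Q(h)+\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:expand} to the residual
\[
e=h-w^\top f,\qquad w=\theta\,\E[\bar f\bar h].
\]
Then $s=\|\bar h-T\bar h\|^2$ and $\theta b=Gw$. Since $w^\top f=h-e$,
\begin{equation}\label{eq:key}
Q(w^\top f,e)-w^\top Gb=Q(h,e)-Z\le\tfrac12\big(Q(h)-Z\big),
\end{equation}
where we used $2Q(h,e)\le Q(h)+Q(e)\le Q(h)+Z$. The smallest eigenvalue of $C$ is at most $\tau/d^*\le1/2$. So there is a unit vector $u$ with $u^\top Gu\ge1/2$.

(a) The operator bound follows from $G\succeq0$. Equation~\eqref{eq:first} with $v=w$, together with~\eqref{eq:key}, gives $Z\le Q(h)$. Equation~\eqref{eq:second} with $v=u$ gives $s\le6Z$.

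(b) Let $v$ be a unit eigenvector of $C$ with eigenvalue $c$. Passing to $(I-vv^\top)f$ increases neither $\cV(f)$ nor $\rho$. Stability therefore gives $\theta c^2-2c\le1$, and so $\theta c\le3$. It follows that
\[
\|I-T\|_\op\le2,\qquad G\succeq-2I,\qquad s\le4,\qquad |w|^2=\theta\langle\bar h,T\bar h\rangle\le3 .
\]
Thus $\overline{e^2}\le2+6\rho$. Using $N\ge2$, $\lambda\le1$ and $\E e(V)^2=s+\cV(e)$, we get $\E(\overline{e^2})^2/N\le s+6Q(e)$. Hence $\|\Phi_2\|^2\le|v|^4(5s+6Z)$.

The encoder $f+ve=(I-vw^\top)f+vh$ is allowed in the definition of stability. So~\eqref{eq:expand} gives, for every $v$,
\[
-\Delta\le4\big\{Q(v^\top f,e)-v^\top Gb\big\}-2s\,v^\top Gv+10|v|^2Z+|v|^4(10s+12Z).
\]
Averaging over $v=\pm u/\sqrt{20}$ cancels the linear term and yields
\[
s\le22Z+40\Delta .
\]
Now take $v=tw$ with $t=1/400$. By~\eqref{eq:key} and the last display,
\[
-\Delta\le2t\big(Q(h)-Z\big)+t^2(13s+31Z)\le2tQ(h)-tZ+\Delta .
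\]
Thus $Z\le2Q(h)+800\Delta$, and $s\lesssim Q(h)+\Delta$.
\end{proof}

\subsection{Completing the proofs}
Since $n_t/N=\theta$, the probe has mean $Tg$. Its integrated variance is at most $n_t\|C\|_F^2/N^2\le F/N$. Writing $g-Tg=(I-T)(g-\bar h)+(\bar h-T\bar h)$, we obtain
\begin{equation}\label{eq:bv}
\Risk(f,g)\le\big(\|I-T\|_\op\|g-\bar h\|+\|\bar h-T\bar h\|\big)^2+F/N .
\end{equation}
If $|h|\le1$, $\lambda\le1$ and $\E(g(X)-h(V))^2\le\eta$, then~\eqref{eq:split} gives
\begin{equation}\label{eq:Qh}
\|g-\bar h\|^2+Q(h)\le\frac{\E(g(X)-h(V))^2}{\lambda}+\frac{\E[\rho(X)h(V)^2]}N\le\frac\eta\lambda+\frac SN .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:scale}, $F\le\tau$ and $\cV(f)\le\lambda\tau$, so $\tau\le S\le2\tau$. If $\tau=0$, the lower bound is trivial. Otherwise it follows from Lemma~\ref{lem:lower}. The middle inequality holds by the definition of $R^*$.

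Next, $\tau^2\le\E\rho^2\le NF\le N\tau$, so $\tau\le N\le d^*/2$. Lemma~\ref{lem:res}(a), \eqref{eq:bv} and Cauchy--Schwarz give
\begin{equation}\label{eq:final}
\Risk(f,g)\le7\big(\|g-\bar h\|^2+Q(h)\big)+F/N .
\end{equation}
Now apply~\eqref{eq:Qh} and $F\le S$.
\end{proof}

To obtain~\eqref{eq:multi}, let $g_k$ and $h_k$ be the indicators that the true and the guessed class equal $k$. Then $\sum_k\E(g_k(X)-h_k(V))^2=2\alpha$ and $\sum_kh_k^2=1$. Since $\sum_kg_k^2=1$, the variances of all the scores sum to at most $F/N$. Summing the bias terms in~\eqref{eq:final} with the first inequality of~\eqref{eq:Qh} bounds the total squared error by $14\alpha/\lambda+8S/N$. A wrong top score costs squared error at least $1/2$.

\begin{proof}[Proof of Corollary~\ref{cor:opt}]
We have $\eta/\lambda\ge250r>152R^*(\eta)$. The lower bound in Theorem~\ref{thm:main} therefore forces $S/N\le152R^*(\eta)$. Together with $\eta/\lambda\le500r$, this proves the first claim.

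Lemma~\ref{lem:lower}, applied to a constant unit vector, gives $R^*(\eta)\ge1/(76N)$. If $P$ is non-atomic, split the images into $k$ cells of equal mass, and let $g=\pm\sqrt\eta$ with independent uniform signs on the cells. These tasks lie in $\cT(\eta)$, with $h=0$. At least $k-n_t$ cells contain no labeled point, so the Bayes risk is at least $\eta(1-n_t/k)$. Letting $k\to\infty$ gives $R^*(\eta)\ge\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Comparison with the zero encoder gives $2\cV(f)/\lambda+F\le2\tau+1$. If $\tau\ge1$, then $F\le3\tau$ and $\cV(f)\le\frac32\lambda\tau$. Lemma~\ref{lem:lower} then yields
\[
r\ge\min\Big\{\frac\tau{76N},\ \frac\eta{204\lambda}\Big\}.
\]
The second term exceeds $r$ by~\eqref{eq:lambda}, so $\tau\le76Nr$. This also holds if $\tau<1$, because $Nr\ge1$. Hence $\tau\le d^*/2$ and $F,S\lesssim Nr$. Also $\lambda\le1$, because $r\ge\eta$. Lemma~\ref{lem:res}(b), \eqref{eq:bv} and~\eqref{eq:Qh} finish the proof.
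\end{proof}

\section{Proof of Theorem~\ref{thm:net}}\label{app:net}

\subsection{Clipping does not increase the risk}

\begin{lemma}\label{lem:clip}
If $J_N(f)\le0$, then $J_N(\clip_Bf)\le J_N(f)$.
\end{lemma}

\begin{proof}
Mark the quantities of $f'=\clip_Bf$ with primes. Put $\varphi=f-f'$ and $\omega=\E[\sqrt{\rho(X)}\,|\varphi(V)|]$. Clipping is $1$-Lipschitz, so $\cV(f')\le\cV(f)$.

We have $|f|^2-|f'|^2\ge2B|\varphi|$. Whenever $\varphi(V)\ne0$, we also have $\rho(X)\ge B^2/m$. Therefore
\[
\frac{\E\rho^2-\E\rho'^2}N\ge\frac{\E[\rho(\rho-\rho')]}N\ge\frac{2B^2}{N\sqrt m}\,\omega=18N\omega .
\]
The hypothesis gives $S^2/N\le2S$, so $\|C\|_\op,\|C'\|_\op\le S\le2N$. The nuclear norm of $C'-C$ is at most $\E[|\bar\varphi|(|\bar f|+|\bar f'|)]\le2\omega$. Consequently $\theta\|C\|_F^2-2\tr C$ increases by
\[
\big\langle\theta(C+C')-2I,\ C'-C\big\rangle_F\le(4N+2)\cdot2\omega\le18N\omega .
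\]
Adding the three changes proves the lemma.
\end{proof}

\subsection{Statistical error}
Let $D=\sup_{f\in\cF_{j_0}}|\widehat J_N(f)-J_N(f)|$. We use two published bounds. A ReLU architecture with $k$ parameters has pseudo-dimension $O(k^2)$~\cite{bhlm}. A class bounded by $B$ with pseudo-dimension at most $k\ge1$ has Rademacher complexity $O(B\sqrt{k/n_s})$~\cite[Theorems 2.6.7 and 2.14.1]{vw}.

The architecture of $\cF_{j_0}$ has $O(j_0(W+d^{*2}))$ parameters. So for each coordinate $l$ and augmentation $A_i$, the class $\{x\mapsto f_l(A_i(x)):f\in\cF_{j_0}\}$ has Rademacher complexity $O(Bj_0(W+d^{*2})/\sqrt{n_s})$. By the identity $4yz=(y+z)^2-(y-z)^2$ and the contraction inequality, products of two or four such classes obey the same bound up to a factor $O(B^3)$.

The quantities $\cV(f)$, $\E\rho^2$ and the entries of $C$ are linear combinations of expectations of such products, with coefficients of total absolute value at most $2d^{*2}$. The risk $J_N$ is linear in $\cV(f)$ and $\E\rho^2$. It is quadratic in the entries of $C$, which are bounded by $B^2$. Symmetrization and $j_0\lesssim N/\kappa$ now give
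\begin{equation}\label{eq:D}
\E D\le\frac{\Gamma_0W}{\kappa\sqrt{n_s}},
\end{equation}
where $\Gamma_0$ is a fixed polynomial in $N$, $d^*$, $m$ and $1/\lambda$.

\subsection{Stability of the trained network}
Comparison with the zero encoder gives $\widehat J_N(\hat f)+\kappa\hat\jmath\le\kappa$. Since $\widehat J_N\ge-N$, it follows that $\hat\jmath+1\le j_0$, and also that $J_N(\hat f)\le\kappa+D$.

Let $f=M\hat f+vh$ with $h\in\cH$. If $J_N(f)>0$, then $J_N(\hat f)\le J_N(f)+\kappa+D$. Otherwise we use $\clip_Bf\in\cF_{\hat\jmath+1}$, the definition of $\hat f$ and Lemma~\ref{lem:clip}:
\[
J_N(\hat f)\le\widehat J_N(\clip_Bf)+2\kappa+D\le J_N(\clip_Bf)+2\kappa+2D\le J_N(f)+2\kappa+2D .
\]
Thus $\hat f$ is $(2\kappa+2D)$-stable against every $h\in\cH$.

If $D\le1/4$, Theorem~\ref{thm:approx} applies, because $\cH_{\hat f}\subseteq\cH^+$. It gives $\Risk(\hat f,g)\lesssim r+\kappa+D$ for all $g\in\cT(\eta;\cH)$. If $D>1/4$, the bound $|\hat g_{\hat f}|\le d^*B^2$ gives $\Risk(\hat f,g)\le4(d^*B^2+1)^2D$. Take expectations and apply~\eqref{eq:D}. \qed

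\section{Proof of Theorem~\ref{thm:neg}}\label{app:neg}

\subsection{Construction}
The augmentations are $A_1(x)=(x_1,x_2,0,0)$ and $A_2(x)=(x_1,x_3,0,0)$. The coordinate $x_4$ is uniform and independent of the others, so $P$ is non-atomic. The law of $x_1$ has three parts with disjoint supports.
\begin{itemize}
\item There are $k$ atoms, called \emph{blocks}, each of mass $p/k$. On a block, $x_2$ is uniform on $\{0,1\}$, and $x_3$ is obtained by flipping $x_2$ with probability $2q$, where $q=\eps/(4p)$. We will always have $q\le1/2$.
\item There may be a continuous part, called the \emph{tail}. On it $x_2=x_3=0$.
\item Any remaining mass is one further atom, on which $x_2=x_3=0$.
\end{itemize}
Each block has two equally likely views, and two independent views of one of its images differ with probability $q$. Let $\chi$ equal $+1$ and $-1$ on the two views of each block, and $0$ elsewhere. Conditionally on a block,
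\[
\E\chi=0,\qquad \E\bar\chi^2=\E[\chi(V_1)\chi(V_2)]=1-2q,\qquad \cV(\chi)=2q .
\]
On block $i$ we write $f=\mu_i+\chi\delta_i$ with $\mu_i,\delta_i\in\R^{d^*}$.

Call $g$ a \emph{sign task} if it is a $\{\pm1\}$-valued function of $(x_1,x_2)$ on the blocks and vanishes elsewhere. Evaluating the same function on the view has squared error at most $4qp=\eps$. So every sign task lies in $\cT(\eps)$.

For any $h$, the function $\bar h$ is constant on each of at most $4k+1$ fixed cells that cover the complement of the tail. Applying~\eqref{eq:proj} to the span of their indicators gives
\begin{equation}\label{eq:Rex}
R^*(\eps)\le\eps+P(\text{tail})+(4k+1)/n_t .
\end{equation}

\subsection{No bias and large batches}
Take one block and a tail of mass $\eps$. Let $p=1-\eps$ in (a), and $p=\min\{1-\eps,\eps^2N/(50d^*)\}$ in (b). Then $p\ge\eps$, so $q\le1/4$. By~\eqref{eq:Rex}, $R^*(\eps)\le7\eps$. Let $f$ be second-order stationary.

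\emph{The tail makes $G$ small.} By Markov's inequality, $\rho\le2S/\eps$ on a part of the tail with mass at least $\eps/2$. The bounded functions of $x_1$ supported there form an infinite-dimensional space. Hence one of them, $e$, has $s>0$ and $b=0$. It satisfies $\cV(e)=0$, so $Z\le2Ss/(\eps N)$. Equations~\eqref{eq:second} and~\eqref{eq:scale} give
\[
\|G\|_\op\le\frac{6S}{\eps N}.
\]
In (a) this says that $G=0$. In (b), \eqref{eq:scale} gives $S\le2\tau\le2d^*/\theta\le4d^*$, so $\|G\|_\op\le24d^*/(\eps N)<2q$. In both cases $\|G\|_\op<2q/\lambda$.

\emph{The block collapses.} Write $f=\mu+\chi\delta$ on the block, and apply~\eqref{eq:first} with $e=\chi$ and $v=\delta$. Here $b=p(1-2q)\delta$ and $\cV(\delta^\top f,\chi)=2pq|\delta|^2$. Moreover,
\[
\E\big[\rho(X)\,\delta^\top f(V)\,\chi(V)\big]=p\big\{(|\mu|^2+|\delta|^2)|\delta|^2+2(1-2q)(\mu^\top\delta)^2\big\}\ge0 .
\]
Therefore $2q|\delta|^2/\lambda\le(1-2q)\,\delta^\top G\delta$, which forces $\delta=0$. All views in the block have the same embedding, so any predictor based on embeddings is constant there. Its squared error on the sign task that equals $2x_2-1$ on the block is at least $p$. This proves (a) and (b).

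\subsection{Small batches}
Take no tail, $k=\lceil\eps n_t\rceil\le2\eps n_t$ blocks, and $p=\frac12\min\{1,\eps\sqrt{n_t/N}\}$. Then $p\ge\eps/2$, so $q\le1/2$. Also $4Np^2\le\eps k$, which means that $Np/k\le q$. By~\eqref{eq:Rex}, $R^*(\eps)\le10\eps$.

Suppose first that $d^*\ge k+1$. Index all $k+1$ atoms by $i$, with masses $p_i$. On the extra atom write $f=\mu_i$ and put $\delta_i=0$. Let $f^\circ$ equal $a_i$ times the $i$th standard basis vector on atom $i$, where $a_i^2(\theta p_i+1/N)=1$.

The term $\|C\|_F^2$ is the squared $L^2(P\otimes P)$ norm of the kernel $\bar f(x)^\top\bar f(x')$. Apply the inequality $y^2\ge2yy^\circ-(y^\circ)^2$ to this kernel and to $\rho$, with $y^\circ$ the value for $f^\circ$. Since $J_N(f^\circ)=-F(f^\circ)$, this gives
\begin{align*}
J_N(f)-J_N(f^\circ)
&\ge2\sum_ip_i\Big[\frac{2q}\lambda|\delta_i|^2-|\mu_i|^2-(1-2q)|\delta_i|^2+\theta p_ia_i^2|\mu_i|^2+\frac{a_i^2}N\big(|\mu_i|^2+|\delta_i|^2\big)\Big]\\
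&=2\sum_ip_i|\delta_i|^2\Big(\frac{2q}\lambda+2q-\theta p_ia_i^2\Big).
\end{align*}
On each block, $\theta p_ia_i^2\le Np/k\le q$. Hence $f^\circ$ is a global minimizer, and every global minimizer is constant on every block.

For a global minimizer $f$, let $U$ be the span of the coordinates of $\bar f$, restricted to the union of the blocks. We have just shown that $\dim U\le k$ when $d^*\ge k+1$. The same is trivially true when $d^*\le k$.

A uniformly random sign task $g$ is a sum of $2k$ orthogonal indicators with independent signs, each of squared norm $p/(2k)$. Its projection on $U$ has expected squared norm at most $\frac p{2k}\dim U\le p/2$, while $\|g\|^2=p$. Some sign task is therefore at squared distance at least $p/2$ from $U$. This proves (c). \qed

\end{document}
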